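# A Cube-Root Law for the Lipschitz Constant of Mean Renoise-Denoise Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowADMM regularizes inverse problems with a denoiser that is averaged over injected noise. Its convergence theory requires a small Lipschitz constant, but measured Jacobian norms of the denoiser have long tails. We ask how much of these tails the averaging removes. For the ideal denoiser of an arbitrary compactly supported prior on $\mathbb R^d$, we answer this question up to logarithmic factors. Along a schedule of $K$ noise levels, the expected local Lipschitz constant of the mean operator at a data point has worst-case order $d^{1/3}+\sqrt{d/K}$. With $N$ Monte Carlo samples and a uniformly random level, the expected Jacobian norm has worst-case order $d^{1/3}+\sqrt{d/N}$. Averaging therefore lowers the exponent from $1/2$ to $1/3$, and no number of samples lowers it further. Averaging over the noise level as well reduces the bound to $O(\log d)$. The main tool is a trace-exponential inequality for the integrated posterior covariance, which needs no smoothness or log-concavity.

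## 1 Introduction

A linear inverse problem asks for an image $x\in\mathbb R^d$ given noisy measurements
$$y=Ax+\nu .$$
Plug-and-play (PnP) methods [2] solve it with a splitting algorithm in which a denoiser takes the role of the regularizer. Flow-based variants add fresh noise before each call of the denoiser $D_t$ [4]. Sommerhoff and Moeller [1] build FlowADMM on the expectation of this step, the *mean renoise-denoise operator*, and implement it by sampling:
$$\bar S_t(x)=\mathbb E_\epsilon\, D_t(tx+(1-t)\epsilon),\qquad \hat S^{(N)}_t(x)=\frac1N\sum_{i=1}^N D_t(tx+(1-t)\epsilon_i).$$
Here $\epsilon$ and the $\epsilon_i$ are independent standard Gaussian vectors.

Their analysis passes a global Lipschitz bound from $D_t$ to $\bar S_t$ by Jensen's inequality, so it gains nothing from the expectation. Their experiments record the Jacobian norm of $D_t-\mathrm{Id}$ at single noise samples. The medians satisfy the required bound, but long tails violate it [1, Appendix B]. This suggests a question: **near typical data, how much more stable is the mean operator than the denoiser that it averages?**

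Existing estimates do not separate the two. For a random noise level, the known covariance identity [6] bounds the expected Jacobian norm of the ideal denoiser by $O(\sqrt d)$, with tail $O(d/\lambda^2)$. This tail is attained at $\lambda$ of order $d$ [7, 8]. Gaussian integration by parts gives the same order $\sqrt d$ for $\bar S_t$.

In this work, we show that the mean operator has a cubic tail. Our contributions are the following:

- We prove the tail bound $O(d\log^2\lambda/\lambda^3)$ for the local Lipschitz constant of $\bar S_t$ at a random data point and noise level.
- We derive expectation bounds for finite schedules, for finitely many noise samples, and for iterates that resemble the training data after renoising.
- We show that randomizing the noise level inside the average removes all polynomial dependence on $d$ from the bound for the mean operator.
- We construct priors that attain all orders in Table 1.

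**Table 1.** Largest expected Jacobian norm at a data point, over all priors, up to logarithmic factors.

| Operator | Noise level | Order |
|---|---|---|
| One noise sample | uniformly random | $d^{1/2}$ |
| Mean operator | fixed | $d^{1/2}$ |
| Mean operator | random step of a $K$-step schedule | $d^{1/3}+(d/K)^{1/2}$ |
| $N$ noise samples | uniformly random | $d^{1/3}+(d/N)^{1/2}$ |
| Mean over noise and level | averaged inside the operator | $1$ |

## 2 Preliminaries

### 2.1 Flow matching

Let $d\ge2$, let $p$ be a compactly supported probability measure on $\mathbb R^d$, and let $X\sim p$. Write $p_t$ for the law of $tX+(1-t)\epsilon$. Flow matching [9] with the exact velocity $v_t$ yields the denoiser
$$D_t(z)=z+(1-t)v_t(z)=\mathbb E[X\mid tX+(1-t)\epsilon=z].$$
We fix $0<t_{\min}<t_{\max}<1$. Unless stated otherwise, the constants $c,C>0$ depend only on these two numbers. In particular, they do not depend on $p$ or its support. For matrices, $\|\cdot\|$ is the operator norm.

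We index levels by the signal-to-noise ratio $s=s(t)=t^2/(1-t)^2$, with inverse $t(s)$, and put $a=s(t_{\min})$ and $b=s(t_{\max})$. Let $m(s,\theta)$ and $\Sigma(s,\theta)=\nabla_\theta m(s,\theta)$ be the mean and covariance of the probability measure proportional to
$$e^{\langle\theta,x'\rangle-s\|x'\|^2/2}\,p(dx').$$
Under $\mathbb P_x$, let $\theta_s=sx+B_s$, where $B$ is a standard Brownian motion. Abbreviate $m_s=m(s,\theta_s)$ and $\Sigma_s=\Sigma(s,\theta_s)$. Since $D_t(z)=m(s,sz/t)$, one renoise-denoise step at $x$ has a Jacobian distributed as $s\Sigma_s$, and
$$\bar S_t(x)=\mathbb E_x m_s,\qquad \nabla\bar S_t(x)=s\,\mathbb E_x\Sigma_s\succeq0. \tag{1}$$

Under $\mathbb P$, the point $x=X$ is first drawn from $p$. Then $m_s$ and $\Sigma_s$ are the posterior mean and covariance of $X$ given $\mathcal F_s=\sigma(\theta_{s'}:s'\le s)$. This is the stochastic localization process [10, 11]. It satisfies
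$$\operatorname{mmse}(s):=\mathbb E\operatorname{tr}\Sigma_s\le\frac ds,\qquad \operatorname{mmse}'(s)=-\mathbb E\operatorname{tr}\Sigma_s^2. \tag{2}$$

### 2.2 Flow-based plug-and-play reconstruction

Let $F_y$ be the data term. In terms of the input $w_k$ of its prior step, FlowADMM reads
$$w_{k+1}=w_k-\bar S_{t_k}(w_k)+\operatorname{prox}_{\tau F_y}\big(2\bar S_{t_k}(w_k)-w_k\big).$$
For $F_y(x)=\frac12\|x-y\|^2$, an eigenvalue $\lambda$ of $\nabla\bar S_{t_k}(w_k)$ produces the eigenvalue $(\tau+(1-\tau)\lambda)/(1+\tau)$ of the linearized step. Unless $\tau$ is close to $1$, a large Jacobian therefore amplifies perturbations.

We use the linear schedule of [1],
$$t_k=t_{\min}+\frac kK(t_{\max}-t_{\min}),\qquad k=1,\dots,K.$$
Let $T_K$ be uniform on these $K$ values, and let $T_\infty$ be uniform on $[t_{\min},t_{\max}]$. Both are independent of the data and the noise. We set $1/\infty=0$.

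## 3 The cube-root law

All proofs are in Appendix A.

### 3.1 Mean renoise-denoise operator

No global Lipschitz bound holds for all priors, as the midpoint of two distant atoms shows. We therefore measure stability near the data, on the scale of the injected noise.

**Definition 1.** With $r=(1-t_{\min})/t_{\min}$, the local Lipschitz constant of $\bar S_t$ at $x$ is
$$L_t(x)=\sup_{\|w-x\|\le r}\|\nabla\bar S_t(w)\|.$$

For an interval $I$, let $Q_I=\int_I\Sigma_s\,ds$. The first lemma says that the posterior variance is unlikely to stay large in any one direction.

**Lemma 1.** *For every interval $I=[s_0,s_1]\subset(0,\infty)$,*
$$\mathbb E\operatorname{tr}\big(e^{Q_I}-\mathrm{Id}\big)\le (s_1-s_0)\operatorname{mmse}(s_0).$$

In particular, $\mathbb E\|\int_a^b\Sigma_s\,ds\|\le C\log d$. By contrast, $\mathbb E\int_a^b\|\Sigma_s\|\,ds$ can have order $\sqrt d$, by Proposition 5(iii) with $N=1$.

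The second lemma rests on the fact that, after averaging over the noise, the Jacobian can change quickly in $s$ only at a cost. Define
$$H_x(I)=\big(\mathbb E_x\|Q_I\|^2\big)^{1/2},\qquad \mathcal E_x(I)=\mathbb E_x\int_I\langle x-m_s,\Sigma_s(x-m_s)\rangle\,ds.$$

**Lemma 2.** *For every $x\in\mathbb R^d$ and every interval $I\subset[a/2,b+1]$ of positive length,*
$$\sup_{s\in I}L_{t(s)}(x)\le C\left(\frac{H_x(I)}{|I|}+\sqrt{H_x(I)\,\mathcal E_x(I)}\right).$$

The cost $\mathcal E_x$ is additive in $I$. Conditioning on $\mathcal F_s$ and using (2) bounds its total:
$$\mathbb E\,\mathcal E_X([a,b])=\int_a^b\mathbb E\operatorname{tr}\Sigma_s^2\,ds\le\frac da. \tag{3}$$

### 3.2 Stability analysis

We can now state the main result.

**Proposition 1 (cube-root law).** *For every prior $p$, every $K\in\mathbb N\cup\{\infty\}$ and every $\lambda\ge2$,*
$$\mathbb P\big(L_{T_K}(X)>\lambda\big)\le Cd\left(\frac{\log^2\lambda}{\lambda^3}+\frac{\log\lambda}{K\lambda^2}\right). \tag{4}$$
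*Consequently,*
$$\mathbb E\,L_{T_K}(X)\le C\left(d^{1/3}\log^{2/3}d+\sqrt{\frac{d\log d}{K}}\right). \tag{5}$$

To see where the exponent comes from, ignore logarithms and cut $[a,b]$ into intervals of length about $1/\lambda$. By the two lemmas, an interval on which $L_t$ exceeds $\lambda$ costs about $\lambda^2$. The budget (3) pays for $d/\lambda^2$ such intervals, and their total length is $d/\lambda^3$.

Iterates are generally not data points. Nor are data points generally fixed by $\bar S_t$, contrary to [1, Remark 1]: a prior with two atoms gives outputs strictly between them. The purpose of renoising, however, is to bring the denoiser's input close to $p_t$. The next result shows that (5) holds whenever this succeeds at a marginally smaller noise level.

**Proposition 2.** *Let $W_1,\dots,W_K$ be random vectors with arbitrary dependence, and put $t_k^+=t(s(t_k)+d^{-2/3})$. Suppose that for each $k$, with $\epsilon$ independent of $W_k$, the law of $t_k^+W_k+(1-t_k^+)\epsilon$ is at most $\Gamma p_{t_k^+}$. Then*
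$$\frac1K\sum_{k=1}^K\mathbb E\,L_{t_k}(W_k)\le C_\Gamma\left(d^{1/3}\log^{2/3}d+\sqrt{\frac{d\log d}{K}}\right),$$
*where $C_\Gamma$ depends only on $\Gamma$, $t_{\min}$ and $t_{\max}$.*

**Remark 1.** The proofs of Proposition 1 and of Proposition 3 below use the dimension only through $a\operatorname{mmse}(a)\le d$. In both, $d$ may be replaced by any $\kappa\ge\max\{2,a\operatorname{mmse}(a)\}$. For a prior with $M$ atoms, the I-MMSE formula [12] gives $a\operatorname{mmse}(a)\le\int_0^a\operatorname{mmse}(s)\,ds\le2\log M$. The leading order is then $(\log M)^{1/3}$, up to $\log\log M$ factors, in every dimension.

### 3.3 Practical implementation

We next consider finitely many samples. Jacobians are taken with the samples held fixed.

**Proposition 3.** *For every prior $p$ and every $N\ge1$,*
$$\mathbb E\,\big\|\nabla\hat S^{(N)}_{T_\infty}(X)\big\|\le C\left(d^{1/3}\log^{2/3}d+\sqrt{d/N}\right).$$

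Both terms are necessary up to the logarithm. The worst-case benefit of sampling for this norm thus saturates at about $d^{1/3}$ samples.

The saturation occurs because all samples share one noise level. Put $\omega=\log(b/a)$ and define
$$\tilde S(x)=\frac1\omega\int_a^b\bar S_{t(s)}(x)\,\frac{ds}s.$$
Its Monte Carlo version $\tilde S^{(N)}$ gives each sample an independent level, with $\log s$ uniform on $[\log a,\log b]$. It needs $N$ denoiser calls, as before. The following bounds have explicit constants, so $[a,b]$ may also be a short window around one step of a schedule.

**Proposition 4.** *For every prior $p$ there is a function $h\ge0$ with $\mathbb Ee^{h(X)}\le1+(e^\omega-1)d$ such that*
$$0\preceq\nabla\tilde S(w)\preceq\frac{h(x)+\frac b2\|w-x\|^2}{\omega}\,\mathrm{Id}\qquad\text{for all }x,w\in\mathbb R^d.$$
*Moreover,*
$$\mathbb E\|\nabla\tilde S(X)\|\le1+\frac{\log d}\omega,\qquad \mathbb E\|\nabla\tilde S^{(N)}(X)\|\le1+\frac{\log d}\omega+\sqrt{\Big(1+\frac1\omega\Big)\frac dN}.$$
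*For every $t\in[t_{\min},t_{\max}]$, we also have $\mathbb E\|\tilde S(X)-\bar S_t(X)\|^2\le\operatorname{mmse}(a)-\operatorname{mmse}(b)$.*

For example, take the range $t\in[0.1,0.95]$ used for box inpainting on CelebA in [1]. Then $\mathbb E\|\nabla\tilde S(X)\|\le2.06$ for every distribution of $128\times128$ color images.

**Remark 2.** Let $v_t^{\rm net}$ be a trained velocity of at most polynomial growth, with mean operator $\bar S_t^{\rm net}$. Gaussian integration by parts and Bessel's inequality give the standard estimate
$$\|\nabla\bar S_t^{\rm net}(x)-\nabla\bar S_t(x)\|_F^2\le t^2\,\mathbb E_\epsilon\|(v^{\rm net}_t-v_t)(tx+(1-t)\epsilon)\|^2.$$
Our bounds on the expected Jacobian norms of $\bar S_t$ and $\tilde S$ at $X$ therefore transfer to trained networks. One adds the square root of the excess flow matching loss, averaged over the levels used.

## 4 Related Work

**Stochastic regularization.** SNORE [5] and PnP-Flow [4] inject noise before denoising. Hurault [13] proves asymptotic stationarity for annealed SNORE and for a variant of PnP-Flow. The analysis of FlowADMM [1] follows Ryu et al. [3] and assumes a Lipschitz bound, whereas we determine how large the constant can be near the data. Averages over noise levels already appear in regularizers such as RED-diff [14]. Our contribution in Proposition 4 is the stability bound. The use of Gaussian integration by parts to bound derivatives is familiar from randomized smoothing [15].

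**Regularity of ideal denoisers.** The closest work is by Gao and Jiao [7]. They show that $\mathbb E\|\Sigma_s\|_F^2$ has worst-case order $d^{3/2}$ at one level and order $d$ after integration over levels. The latter upper bound comes from (2), as used by Benton et al. [6]. Wang and Zhang [8] use codes to obtain denoiser Jacobians of order $d$. Gao and Jiao [7, Proposition 6.1] combine symmetric codebooks with Gaussian isoperimetry to obtain such Jacobians with probability of order $d^{-1/2}$ throughout a window of width $d^{-1/2}$. Lemma 3 below is their estimate with the expanding direction made explicit, and we include a proof for completeness. These results concern the denoiser before averaging, for which a cubic tail is false.

**Stochastic localization.** Klartag and Lehec [16] control a time-ordered exponential of the covariance process for log-concave measures. Trace exponentials are a standard potential in matrix concentration [17]. We are not aware of Lemma 1 in the literature. Finally, $m$ solves a time-reversed viscous Burgers equation. The exponent $1/3$ in the regularity theory of scalar conservation laws [18] is a useful analogy, although we use no result from that theory.

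## 5 Worst-case priors

The lower bounds use a building block whose Jacobian is large on a narrow window of levels.

**Lemma 3 (cf. [7, Proposition 6.1]).** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $s_*>0$, there is a finitely supported prior on $\mathbb R^n\setminus\{0\}$ such that every support point $x$, with $\zeta=x/\|x\|$, satisfies*
$$\mathbb P_x\big(s\langle\zeta,\Sigma_s\zeta\rangle\ge c_0n\big)\ge\frac{c_0}{\sqrt n}\qquad\text{whenever }\ |\log(s/s_*)|\le\frac{c_0}{\sqrt n}.$$

The direction $\zeta$ does not depend on the noise, so the rare large values survive averaging. By (1),
$$\|\nabla\bar S_{t(s)}(x)\|\ge c_0^2\sqrt n\quad\text{throughout the window}. \tag{6}$$
About $\sqrt n$ independent blocks cover all levels. They occupy about $n^{3/2}$ dimensions, so $\sqrt n$ can be of order $d^{1/3}$.

**Proposition 5.** *Let $d\ge C$. For each statement below, and each value of its parameter $K$, $\lambda$ or $N$, there is a finitely supported prior on $\mathbb R^d$ that satisfies it.*

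*(i) For $K\in\mathbb N\cup\{\infty\}$: at every support point $x$ and every possible value $t$ of $T_K$,*
$$\|\nabla\bar S_t(x)\|\ge c\big(d^{1/3}+\sqrt{d/K}\big).$$

*(ii) For $2\le\lambda\le c\sqrt d$:*
$$\mathbb P\big(\|\nabla\bar S_{T_\infty}(X)\|>\lambda\big)\ge c\min\{1,d/\lambda^3\}.$$

*(iii) For $N\ge1$: at every support point $x$ and every $t\in[t_{\min},t_{\max}]$,*
$$\mathbb E\|\nabla\hat S^{(N)}_t(x)\|\ge c\big(d^{1/3}+\sqrt{d/N}\big).$$

*(iv) $\mathbb E\|\nabla\tilde S(X)\|\ge c\sqrt{\log d}$.*

Together with Section 3, this proves Table 1. The hypothesis of [1, Proposition 1] implies $\|\nabla\bar S_t\|<2$. By (i), an exactly trained model can violate this by a factor of order $d^{1/3}$ at all data points and all levels in the range simultaneously.

## 6 Conclusion and Limitations

Averaging over the injected noise turns the quadratic tail of the ideal denoiser's Jacobian norm into a cubic one. The resulting order $d^{1/3}$ cannot be improved by drawing more samples or by choosing other levels in the same range. Drawing the level anew for each sample replaces this floor by a logarithmic one.

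**Limitations.** The upper and lower bounds differ by logarithmic factors. They describe local stability and do not imply convergence of FlowADMM. We do not verify the hypothesis of Proposition 2 for actual trajectories. Proposition 3 uses a continuously distributed level, and we leave open the sharp order when $K$ and $N$ are both finite. We have not tested $\tilde S$ in reconstruction experiments.

**Broader impact.** The results are theoretical. Since rare noise samples produce our lower bounds, stability checks in imaging applications should examine the averaged Jacobian as well as medians over single samples.

## A Proofs

We first recall the standard dynamics. The function $Z(s,\theta)=\int e^{\langle\theta,x'\rangle-s\|x'\|^2/2}p(dx')$ solves $\partial_sZ+\frac12\Delta Z=0$. Hence $m=\nabla\log Z$ solves $\partial_sm+\frac12\Delta m+\Sigma m=0$. Under $\mathbb P_w$, Itô's formula gives
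$$dm_s=\Sigma_s\,dB_s+\Sigma_s(w-m_s)\,ds. \tag{7}$$
Under $\mathbb P$, the process $m_s=\mathbb E[X\mid\mathcal F_s]$ is a martingale with quadratic variation $\int_0^s\Sigma^2$. Since $\Sigma_s=\mathbb E[XX^\top\mid\mathcal F_s]-m_sm_s^\top$, it follows that
$$d\Sigma_s=-\Sigma_s^2\,ds+d\mathcal M_s \tag{8}$$
for a continuous martingale $\mathcal M$. Taking expectations gives the identity in (2). The inequality in (2) follows by comparison with the estimator $\theta_s/s$.

Compact support makes $m$ and $\Sigma$ bounded, so the stochastic integrals below have mean zero.

**Proof of Lemma 1.** Put $Q_s=\int_{s_0}^s\Sigma$ and $F_s=\operatorname{tr}(e^{Q_s}\Sigma_s)$. Then $\frac d{ds}\operatorname{tr}e^{Q_s}=F_s$.

The process $Q_s$ is continuously differentiable. By Duhamel's formula and (8), the drift of $F_s$ is
$$\int_0^1\operatorname{tr}\big(e^{\alpha Q_s}\Sigma_se^{(1-\alpha)Q_s}\Sigma_s\big)\,d\alpha-\operatorname{tr}\big(e^{Q_s}\Sigma_s^2\big).$$
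In an orthonormal eigenbasis of $Q_s$, with eigenvalues $q_i$, this equals
$$\sum_{i,j}(\Sigma_s)_{ij}^2\left(\int_0^1e^{\alpha q_i+(1-\alpha)q_j}\,d\alpha-\frac{e^{q_i}+e^{q_j}}2\right).$$
Every term is nonpositive by convexity of the exponential. Thus $\mathbb EF_s\le\mathbb EF_{s_0}=\operatorname{mmse}(s_0)$. Integrating over $I$ proves the claim. ∎

Since $Q_I\succeq0$, we have $e^{\|Q_I\|}-1\le\operatorname{tr}(e^{Q_I}-\mathrm{Id})$. Therefore
$$\mathbb E\,e^{\|Q_I\|}\le1+(s_1/s_0-1)\,d. \tag{9}$$
The function $(1+\log z)^2$ is concave for $z\ge1$. Jensen's inequality then gives, for any random variable $Y\ge0$,
$$(\mathbb EY^2)^{1/2}\le1+\log\mathbb Ee^Y. \tag{10}$$

**Proof of Lemma 2.** Write $H=H_x(I)$ and $\mathcal E=\mathcal E_x(I)$. Fix $w$ with $\|w-x\|\le r$ and a unit vector $\zeta$. Define
$$f(s)=\mathbb E_w\langle\zeta,\Sigma_s\zeta\rangle,\qquad\beta_s=\langle\zeta,\theta_s-sw\rangle.$$
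Under $\mathbb P_w$, the process $\beta$ is a standard Brownian motion. Gaussian integration by parts gives $sf(s)=\mathbb E_w[\beta_s\langle\zeta,m_s\rangle]$. We differentiate this identity using (7). The cross variation contributes $f(s)$, which cancels the same term on the left and leaves
$$sf'(s)=\mathbb E_w\big[\beta_s\langle\zeta,\Sigma_s(w-m_s)\rangle\big]. \tag{11}$$

The density of $\mathbb P_w$ with respect to $\mathbb P_x$ on $\mathcal F_s$ is
$$\rho_s=\exp\big(\langle w-x,\theta_s-sx\rangle-s\|w-x\|^2/2\big).$$
Hence $\rho_s\beta_s$ is a $\mathbb P_x$-martingale. Since $\|w-x\|\le r$, Gaussian moment bounds and Doob's inequality give
$$\mathbb E_x\rho_{b+1}^2\le C,\qquad\mathbb E_x\sup_{s\le b+1}(\rho_s\beta_s)^4\le C.$$
By Cauchy–Schwarz,
$$\int_If\,ds=\mathbb E_x\big[\rho_{b+1}\langle\zeta,Q_I\zeta\rangle\big]\le CH$$
and
$$\mathbb E_x\int_I\rho_s^2\beta_s^2\langle\zeta,\Sigma_s\zeta\rangle\,ds\le\mathbb E_x\Big[\|Q_I\|\sup_{s\le b+1}\rho_s^2\beta_s^2\Big]\le CH. \tag{12}$$
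Splitting $w-m_s=(x-m_s)+(w-x)$ also gives
$$\mathbb E_x\int_I\langle w-m_s,\Sigma_s(w-m_s)\rangle\,ds\le2\mathcal E+2r^2H. \tag{13}$$

Now write (11) as an expectation under $\mathbb P_x$ and use
$$|\langle\zeta,\Sigma_s(w-m_s)\rangle|^2\le\langle\zeta,\Sigma_s\zeta\rangle\,\langle w-m_s,\Sigma_s(w-m_s)\rangle.$$
Cauchy–Schwarz with (12) and (13) yields $\int_I|f'|\le C(\sqrt{H\mathcal E}+H)$. Consequently,
$$\sup_If\le\frac1{|I|}\int_If+\int_I|f'|\le C\left(\frac H{|I|}+\sqrt{H\mathcal E}\right),$$
where the term $H$ was absorbed using $|I|\le b+1$. The right side does not depend on $w$ or $\zeta$, so (1) finishes the proof. ∎

**Proof of Proposition 1.** Put
$$h(x)=\log\mathbb E_xe^{\|Q_{[a,b]}\|},\qquad H_0=1+3\log\lambda.$$
By (9) and Markov's inequality, $\mathbb P(1+h(X)>H_0)\le Cd/\lambda^3$. Outside this event, $H_X(I)\le H_0$ for all $I\subset[a,b]$. This follows from (10) and $0\preceq Q_I\preceq Q_{[a,b]}$.

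Let $C_1$ be the constant of Lemma 2. For bounded $\lambda$, (4) holds after enlarging $C$, so we may assume $2C_1H_0/\lambda\le b-a$. Partition $[a,b]$ into intervals of equal length
$$\delta\in[2C_1H_0/\lambda,\ 4C_1H_0/\lambda].$$
Suppose that $1+h(X)\le H_0$ and that $L_{t(s)}(X)>\lambda$ for some $s$ in one of these intervals $I$. Lemma 2 then forces
$$\mathcal E_X(I)>\frac{\lambda^2}{4C_1^2H_0}.$$
By (3), the expected number of intervals satisfying this inequality is at most $CdH_0/\lambda^2$. Each interval contains $s(T_K)$ with probability at most $C(\delta+1/K)$, independently of $X$. Therefore
$$\mathbb P\big(L_{T_K}(X)>\lambda\big)\le\frac{Cd}{\lambda^3}+\frac{CdH_0}{\lambda^2}\left(\frac{H_0}\lambda+\frac1K\right),$$
which proves (4).

For (5), let $\lambda_0=2+d^{1/3}\log^{2/3}d+\sqrt{d\log d/K}$. Then $\log\lambda_0\le C\log d$. Integrating (4) gives
$$\mathbb EL_{T_K}(X)\le\lambda_0+Cd\left(\frac{\log^2\lambda_0}{\lambda_0^2}+\frac{\log\lambda_0}{K\lambda_0}\right)\le C\lambda_0.\qquad∎$$

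**Proof of Proposition 2.** In this proof, constants may depend on $\Gamma$. Fix $k$ and put
$$W=W_k,\qquad\delta=\frac a2\Big(\frac{\log d}d\Big)^{1/3},\qquad s^-=s(t_k)-\delta,\qquad s^+=s(t_k)+d^{-2/3}.$$
The hypothesis implies that $W$ is square integrable. Let $\mathbb P'$ describe the experiment $\theta_s=sW+B_s$, with $B$ independent of $W$. The functions $m$ and $\Sigma$ are still those of $p$.

Given $\theta_{s^+}$, the earlier path is the same Brownian bridge under $\mathbb P'$ and $\mathbb P$. Thus $\mathbb P'\le\Gamma\,\mathbb P$ on $\mathcal F_{s^+}$. Put $g_s=\mathbb E'[W\mid\mathcal F_s]-m_s$, the difference between the drifts of $\theta$ under the two laws. Girsanov's theorem gives the mismatched estimation formula [19]:
$$\frac12\int_0^{s^+}\mathbb E'\|g_s\|^2ds=\mathrm{KL}\big(\mathbb P'|_{\mathcal F_{s^+}}\,\big\|\,\mathbb P|_{\mathcal F_{s^+}}\big)\le\log\Gamma.$$
So there is $s'\in[s(t_k),s^+]$ with $\mathbb E'\|g_{s'}\|^2\le Cd^{2/3}$.

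Let $I=[s^-,s']$, $U=m_{s'}-m_{s^-}$ and $\mu_k=\operatorname{mmse}(s^-)-\operatorname{mmse}(s^+)$. Applying (7) and Itô's formula to $\|W-m_s\|^2$ gives
$$\begin{aligned}2\,\mathbb E\,\mathcal E_W(I)&=\mathbb E'\Big[\|W-m_{s^-}\|^2-\|W-m_{s'}\|^2+\int_I\operatorname{tr}\Sigma_s^2\,ds\Big]\\&=\mathbb E'\Big[\|U\|^2+2\langle U,g_{s'}\rangle+\int_I\operatorname{tr}\Sigma_s^2\,ds\Big]\\&\le3\Gamma\mu_k+Cd^{2/3}.\end{aligned}$$
The last step uses $2\langle U,g_{s'}\rangle\le\|U\|^2+\|g_{s'}\|^2$, the domination of $\mathbb P'$, and $\mathbb E\|U\|^2=\mathbb E\int_I\operatorname{tr}\Sigma_s^2\,ds\le\mu_k$ under $\mathbb P$.

By (9) and (10), we also have $\mathbb EH_W(I)\le(\Gamma\,\mathbb E\|Q_I\|^2)^{1/2}\le C\log d$. Lemma 2 and Cauchy–Schwarz now yield
$$\mathbb EL_{t_k}(W_k)\le C\left(\frac{\log d}\delta+\sqrt{(\mu_k+d^{2/3})\log d}\right).$$
As $k$ varies, each point belongs to at most $C(1+K\delta)$ of the intervals $[s^-,s^+]$. By (2), it follows that $\frac1K\sum_k\mu_k\le Cd(\delta+1/K)$. Averaging over $k$, using concavity of the square root and inserting $\delta$ proves the claim. ∎

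**Proof of Proposition 3.** Given $X$ and $t$, the matrix $\nabla\hat S^{(N)}_t(X)$ is an average of $N$ independent copies of $s\Sigma_s$, with mean $\nabla\bar S_t(X)$. Hence
$$\mathbb E\|\nabla\hat S_t^{(N)}(X)-\nabla\bar S_t(X)\|_F^2\le\frac{s^2}N\,\mathbb E\operatorname{tr}\Sigma_s^2.$$
By (2), the average of the right side over $t=T_\infty$ is at most $Cd/N$. Now apply the triangle inequality and (5) with $K=\infty$. ∎

**Proof of Proposition 4.** Take $h$ as in the proof of Proposition 1. Its exponential moment is bounded by (9). By (1), $\nabla\tilde S(w)=\omega^{-1}\mathbb E_wQ_{[a,b]}\succeq0$.

On $\mathcal F_b$, we have $\mathrm{KL}(\mathbb P_w\|\mathbb P_x)=\frac b2\|w-x\|^2$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E_w\|Q_{[a,b]}\|\le h(x)+\frac b2\|w-x\|^2,$$
which proves the matrix bound. Taking $w=x=X$ and using $\mathbb Eh(X)\le\log\mathbb Ee^{h(X)}\le\omega+\log d$ gives the first expectation bound.

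For the second, we argue as for Proposition 3. By (2) and integration by parts, the Jacobian of one sample has mean squared Frobenius norm
$$\frac1\omega\int_a^bs\,\mathbb E\operatorname{tr}\Sigma_s^2\,ds\le\frac1\omega\Big(a\operatorname{mmse}(a)+\int_a^b\operatorname{mmse}(s)\,ds\Big)\le\Big(1+\frac1\omega\Big)d.$$

Finally, for $s,s'\in[a,b]$ we have $\bar S_{t(s)}(X)-\bar S_{t(s')}(X)=\mathbb E[m_s-m_{s'}\mid X]$ and $\mathbb E\|m_s-m_{s'}\|^2\le\operatorname{mmse}(a)-\operatorname{mmse}(b)$. Jensen's inequality gives the last assertion. ∎

**Proof of Lemma 3.** Constants in this proof are absolute. By the Gilbert–Varshamov bound for linear codes, for large $n$ there is a subgroup $\mathcal C\subset\{\pm1\}^n$ of size $M\ge e^{n/10}$ with minimum Hamming distance at least $n/4$. Take the uniform prior on $\mathcal C$. Coordinatewise multiplication by a codeword is an orthogonal symmetry of this prior, so it suffices to treat one $x\in\mathcal C$.

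The posterior mass of $x$ is $\pi=1/(1+e^{G(\theta)})$, where
$$G(\theta)=\log\sum_{x'\in\mathcal C\setminus\{x\}}e^{\langle\theta,x'-x\rangle}.$$
The function $G$ is $2\sqrt n$-Lipschitz. Every other codeword satisfies $\langle\zeta,x-x'\rangle\ge\sqrt n/2$. Thus
$$\langle\zeta,\Sigma\zeta\rangle\ge\pi(1-\pi)\,n/4\ge cn\qquad\text{whenever }|G|\le1. \tag{14}$$

We now find a level at which $G$ has median zero. The function $\phi(s)=\mathbb P_x(G(\theta_s)\le0)$ is continuous for $s>0$, because the law of $\theta_s$ is continuous in total variation. Let $\bar x$ be the average of the other codewords. Jensen's inequality gives
$$G(\theta_s)\ge\log(M-1)+\langle\theta_s,\bar x-x\rangle.$$
The right side is Gaussian with mean at least $\log(M-1)-2sn$. Hence $\phi(1/25)\le1/2$ for large $n$. On the other hand,
$$1-\phi(s)\le\mathbb E_xe^{G(\theta_s)/2}\le\sum_{x'\ne x}\mathbb E_xe^{\langle\theta_s,x'-x\rangle/2}=\sum_{x'\ne x}e^{-s\|x'-x\|^2/8}\le2^ne^{-sn/8},$$
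so $\phi(8)>1/2$. Choose $s_0\in[1/25,8]$ with $\phi(s_0)=1/2$.

The relative entropy of the law of $\theta_s$ with respect to that of $\theta_{s_0}$ is
$$\frac n2\Big(\frac s{s_0}-1-\log\frac s{s_0}\Big)+\frac{n(s-s_0)^2}{2s_0}.$$
This is at most $Cn\log^2(s/s_0)$ when $|\log(s/s_0)|\le1$. By Pinsker's inequality, $\phi(s)\in[1/3,2/3]$ whenever $|\log(s/s_0)|\le c/\sqrt n$.

For such $s$, the map $\epsilon\mapsto G(sx+\sqrt s\,\epsilon)$ is $2\sqrt{sn}$-Lipschitz. With $\Phi$ the standard normal distribution function, Gaussian isoperimetry gives
$$\mathbb P_x\big(0<G(\theta_s)\le1\big)\ge\Phi\Big(\Phi^{-1}(\phi(s))+\frac1{2\sqrt{sn}}\Big)-\phi(s)\ge\frac c{\sqrt n}.$$
Together with (14), this proves the lemma for $s_*=s_0$.

For the scaled code $\alpha\mathcal C$, the matrix $s\Sigma_s$ has the same law as the corresponding matrix for $\mathcal C$ at level $\alpha^2s$. Taking $\alpha^2=s_0/s_*$ gives the general case. ∎

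**Proof of Proposition 5.** For (i)–(iii) we take products of blocks from Lemma 3 and set unused coordinates to zero. The posterior factorizes, so all Jacobians are block diagonal and positive semidefinite. At most $C\sqrt n$ windows are needed to cover $[a,b]$.

(i) First let $n=\lfloor\eta d^{2/3}\rfloor$ and use one block for each window of such a cover. For a small constant $\eta$, the total dimension is at most $Cn^{3/2}\le d$. By (6), $\|\nabla\bar S_t(x)\|\ge cd^{1/3}$ for all $t\in[t_{\min},t_{\max}]$ and all support points. This settles $K>d^{1/3}$.

For $K\le d^{1/3}$, use $K$ blocks of dimension $n=\lfloor d/K\rfloor$, with windows centered at the levels $s(t_k)$. Then (6) gives the lower bound $c\sqrt{d/K}$, and $\sqrt{d/K}\ge d^{1/3}$.

(ii) Choose $n\ge n_0$ with $c_0^2\sqrt n>\lambda$ and $n\le C\lambda^2\le d$. Use $\lfloor d/n\rfloor$ blocks with adjacent windows starting at $a$. In the variable $\log s$, they cover either the whole range or a part of length at least $cd/\lambda^3$. Now apply (6).

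(iii) For $N>d^{1/3}$, use the first prior in (i) and the inequality $\mathbb E\|\nabla\hat S^{(N)}_t(x)\|\ge\|\nabla\bar S_t(x)\|$.

For $N\le d^{1/3}$, put $n=\lfloor\eta\sqrt{dN}\rfloor$ and use $R=\lceil\sqrt n/N\rceil$ blocks for each window of a cover. For small $\eta$, the total dimension is at most
$$C\big(n^2/N+n^{3/2}\big)\le C(\eta^2+\eta^{3/2})\,d\le d.$$
Fix $t$ and a window containing $s(t)$. Its $R$ blocks and the $N$ noise samples give $RN\ge\sqrt n$ independent trials of the event in Lemma 3. At least one succeeds with probability at least $1-e^{-c_0}$. Since all summands of the Jacobian are positive semidefinite, one success implies
$$\|\nabla\hat S^{(N)}_t(x)\|\ge c_0n/N\ge c\sqrt{d/N}.$$
This suffices because $\sqrt{d/N}\ge d^{1/3}$.

(iv) Put $\ell=\sqrt{(\log d)/b}$. Let the coordinates of $X$ be independent, equal to $0$ with probability $1/d$, and otherwise uniform on $\{\pm\ell\}$. With probability at least $1-1/e$, some coordinate is zero.

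Fix such a coordinate and a level $s\in[a,b]$. Its observation $\theta\sim\mathcal N(0,s)$ satisfies $|\theta|\le1/\ell$ with probability at least $c/\ell$. On this event, the unnormalized posterior weights $\frac12(1-1/d)e^{\pm\ell\theta-s\ell^2/2}$ of $\pm\ell$ are within a factor $e^2$ of each other. Both are at least $cd^{-1/2}$, while the weight of $0$ is $1/d$. The posterior variance is therefore at least $c\ell^2$.

By (1), the corresponding diagonal entry of $\nabla\bar S_{t(s)}(X)$ is at least $c\ell$ for every $s\in[a,b]$. Averaging over $s$ and then over $X$ proves the claim. ∎
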